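\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Att}{\operatorname{ATT}}
\newcommand{\MLP}{\operatorname{MLP}}
\newcommand{\Norm}{\operatorname{Norm}}
\newcommand{\Gram}{\operatorname{Gram}}
\newcommand{\diag}{\operatorname{diag}}

\title{Row Sums of Attention Yield the Lyapunov Exponents\\ of Random Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cowsik, Nebabu, Qi and Ganguli described signal propagation in a random transformer by an update map for the token geometry, an angle exponent and a gradient exponent. We give a short proof of these results. Because each row of the attention matrix sums to one, both the forward and the backward pass reduce to following two vectors through Gaussian matrices, and one elementary lemma handles both. No tensor second moments or operator algebra are needed. The proof also gives error bounds that do not rely on the original approximations. We obtain both phase boundaries in closed form and correct two factors in the published gradient formula.
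\end{abstract}

\section{Introduction and Related Work}

Whether a deep network can be trained depends on how signals and gradients pass through it at initialization. For multilayer perceptrons (MLPs) this is described by a transition between order and chaos \citep{poole,schoenholz}, and \citet{doshi} treated residual branches and normalization. Attention couples the tokens and tends to collapse them onto a line \citep{dong,noci}.

\citet{cowsik} combined these effects. Their paper has no numbered theorem, so we take its main theorem to be the three conclusions of its Section~3: the update map for a simplex of tokens, the angle exponent at the collapsed fixed point, and the expected squared norm of the end-to-end Jacobian up to $O(1/d)$ corrections. Their prediction of test loss from the two exponents is an experimental finding, which we do not address.

The original derivation approximates the second moments of the softmax and differentiates that approximation twice. It then takes the expected tensor square of each layer's Jacobian and multiplies these in an algebra of three operators. Here we use only that the rows of the attention matrix sum to one. In the forward pass, this reduces attention to a single scalar overlap of order $1/n$. In the backward pass, it removes the derivative of the softmax. What is left in either case is the $2\times2$ Gram matrix of two vectors: two tokens, or one token and a perturbation.

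The closest work is that of \citet{scardala}. They split the Jacobian at a collapsed state into longitudinal and transverse parts, identify these with the two exponents of Cowsik et al., and order the exponents. Their results concern a different model, a continuous-depth It\^o system on the sphere. We use the same splitting, which is classical in synchronization theory \citep{pecora}, and apply it directly to the discrete network. The cancellation of the softmax derivative is the one behind the vanishing query and key gradients found by \citet{noci}. \citet{giorlandino} obtain the long-sequence forward map through the random energy model. \citet{alekseev} assumes uniform attention and derives coupled recursions for the Jacobian norm and a cross-token correlation. Conditioning on one Gaussian layer at a time is standard \citep{poole,daniely}, as is following a tangent vector alongside the input \citep{poole}.

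Section~\ref{sec:setup} fixes the model and Section~\ref{sec:theory} proves the theorem. Section~\ref{sec:compare} matches it to the published formulas, and Section~\ref{sec:phases} reads off the phases. The appendix, which the theorem does not use, establishes the global dynamics that the original paper infers from plots and a heuristic expansion.

\section{Setup}\label{sec:setup}

A layer acts on $n\ge2$ tokens $X_i\in\RR^d$ by
\[
X\mapsto\tilde\alpha_AX+\alpha_A\Att(\Norm X),\qquad\text{followed by}\qquad
X\mapsto\tilde\alpha_MX+\alpha_M\MLP(\Norm X).
\]
Here $Y_i=\Norm(X_i)=\sqrt d\,X_i/|X_i|$, and
\begin{gather*}
\Att(Y)_i=V\sum_kA_{ik}Y_k,\qquad A_{ik}=\frac{e^{S_{ik}}}{\sum_le^{S_{il}}},\qquad S_{ik}=\frac{QY_i\cdot KY_k}{\sqrt d},\\
\MLP(Y_i)=W^\ell\phi\bigl(W^{\ell-1}\cdots\phi(W^0Y_i)\bigr),\qquad \ell\ge1.
\end{gather*}
All weights are independent centered Gaussians. Their variances are $1/d$ in $V$, $\sigma_A/d$ in $Q$ and $K$, and $\sigma_k^2/d>0$ in $W^k$. The original ensemble has $\sigma_k=\sigma_w$ and $\phi=\tanh$. We allow any smooth nonconstant $\phi$ whose derivatives all grow at most polynomially. The residual branches are present, so that $a=\tilde\alpha_A^2>0$ and $b=\tilde\alpha_M^2>0$, and $\alpha_A,\alpha_M$ are not both zero.

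Let $C_{ij}=X_i\cdot X_j/d$. A simplex of type $(q,p)$ has $C_{ii}=q$ and $C_{ij}=p$ for $i\ne j$, so our $q,p$ are those of Cowsik et al.\ divided by $d$. Write $c=p/q$ and $\delta=q-p$.

The MLP enters through its kernel $\kappa=\kappa_\ell$. This is defined by $\kappa_0(c)=\sigma_0^2c$ and $\kappa_k(c)=\sigma_k^2\,\EE[\phi(z_1)\phi(z_2)]$, where $z_1,z_2$ are centered Gaussians with variance $\kappa_{k-1}(1)$ and covariance $\kappa_{k-1}(c)$. For $z\sim\mathcal N(0,\Gamma+sH)$ and smooth $\psi$ with polynomially bounded derivatives, Gaussian integration by parts gives Price's formula \citep{price}
\begin{equation}\label{eq:price}
\frac{d}{ds}\EE\,\psi(z)=\frac12\sum_{i,j}H_{ij}\,\EE\,\partial_i\partial_j\psi(z),
\end{equation}
which remains valid at singular covariances. Thus $\kappa$ is smooth on $[0,1]$, and we set
\begin{equation}\label{eq:mf}
m=\kappa(1),\qquad f=\kappa'(1)=\sigma_0^2\prod_{k=1}^\ell\sigma_k^2\,\EE_{z\sim\mathcal N(0,\kappa_{k-1}(1))}\,\phi'(z)^2 .
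\end{equation}
Nonnegatively correlated Gaussians of equal variance are conditionally i.i.d., so $0\le\kappa\le m$ on $[0,1]$.

The update map of Cowsik et al.\ is $F=F_{\MLP}\circ F_{\Att}$, where
\begin{gather*}
F_{\Att}(q,p)=a\,(q,p)+\alpha_A^2\bigl(c+(1-c)w_1,\ c+(1-c)w_c\bigr),\qquad
w_\rho=\frac1{1+(n-1)e^{-\sigma_A^2\rho(1-c)}},\\
F_{\MLP}(q,p)=b\,(q,p)+\alpha_M^2\bigl(m,\kappa(c)\bigr).
\end{gather*}
Setting $w=0$ defines the long-sequence map $F_\infty$. Both maps preserve the cone $\{0\le p\le q,\ q>0\}$. A bar denotes a value after attention. On the collapsed line $p=q$ we have $\bar q=aq+\alpha_A^2$, and the next layer has $q'=b\bar q+\alpha_M^2m$. Along this line define
\begin{equation}\label{eq:rates}
\tau(q)=a\Bigl(b+\frac{\alpha_M^2f}{\bar q}\Bigr),\qquad
\mu(q)=\Bigl(a+\frac{\alpha_A^2}{q}\Bigr)\Bigl(b+\frac{\alpha_M^2f}{\bar q}\Bigr).
\end{equation}

We write $Z=O_*(\eta)$ if, for every $r\geq1$, $\|Z\|_{L^r}\le K_r\eta$ for all sufficiently large $d$. Constants may depend on the depth, the hyperparameters and the initial $(q,p)$. They never depend on $d$, $n$ or a token index.

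\section{Theory of signal propagation}\label{sec:theory}

\begin{theorem}\label{thm:main}
Fix the depth $L$ and $q_0>0$.
\begin{enumerate}
\item[(i)] \emph{Update map.} Under Assumptions 3.2 and 3.3 of \citet{cowsik}, recalled below, the expected update of a simplex by the attention block is $F_{\Att}$. Without these assumptions the following holds. Let $0\le p_0\le q_0$ and $\eta=\max(d^{-1/2},n^{-1})$. Suppose the input is independent of the weights, $C^0$ is entrywise within $O_*(\eta)$ of type $(q_0,p_0)$, and $1/C^0_{ii}=O_*(1)$. Then after $L$ layers $C^L$ is entrywise within $O_*(\eta)$ of type $F^L(q_0,p_0)$, and also of type $F_\infty^L(q_0,p_0)$.

\item[(ii)] \emph{Angle exponent.} If $ab<1$, the unique collapsed fixed point of $F$, and of $F_\infty$, has
\[
q_*=\frac{b\alpha_A^2+\alpha_M^2m}{1-ab},\qquad \bar q_*=\frac{\alpha_A^2+a\alpha_M^2m}{1-ab}.
\]
The linearization there has eigenvalues $ab\le\tau_*:=\tau(q_*)$, so the angle exponent is $\lambda_a=\tau_*-1$. The fixed point attracts nearby orbits exponentially fast if $\lambda_a<0$, and is unstable if $\lambda_a>0$.

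\item[(iii)] \emph{Gradient exponent.} Let all input tokens equal a fixed vector of squared norm $dq_0$, and let $(q_t,q_t)=F^t(q_0,q_0)$. The Jacobian $J=\partial X^L/\partial X^0$ has Frobenius norm satisfying
\begin{equation}\label{eq:grad}
\EE|J|^2=d\Bigl[\prod_{t=0}^{L-1}\mu(q_t)+(n-1)\prod_{t=0}^{L-1}\tau(q_t)\Bigr]\bigl(1+O(d^{-1})\bigr).
\end{equation}
If $ab<1$, then
\[
\lambda_g:=\lim_{L\to\infty}\lim_{d\to\infty}\frac1L\log\frac{\EE|J|^2}{nd}=\log\mu_*,\qquad \mu_*:=\mu(q_*).
\]
\end{enumerate}
\end{theorem}

An exact simplex satisfies the input condition in (i). A negative overlap is covered by $p_0=0$, since every simplex has $p\ge-q/(n-1)$.

\subsection{Two Vectors and One Gaussian Matrix}

Fix error scales with $d^{-1/2}\le\eta\le1$ and $\eta^2\le\varepsilon\le\eta$. For a constant $z$, write
\[
Z\approx z\qquad\text{if}\qquad Z-z=O_*(\eta)\quad\text{and}\quad\EE Z-z=O(\varepsilon),
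\]
entrywise for arrays. In the forward pass we take $\varepsilon=\eta$, so the second condition is automatic. In the backward pass we take $\eta=d^{-1/2}$ and $\varepsilon=d^{-1}$.

If $Z\approx z$ and the Taylor remainder $\Psi(Z)-\Psi(z)-\Psi'(z)(Z-z)$ is at most $O_*(1)\,|Z-z|^2$ in size, then $\Psi(Z)\approx\Psi(z)$ by H\"older's inequality. We call this the \emph{Taylor rule}. It applies to sums and products. It also applies to $Z^{-1/2}$ when $z>0$, $Z>0$ and $1/Z=O_*(1)$.

For a pair $u=(u_1,u_2)$ of vectors in $\RR^d$, let $\Gram(u)=(u_i\cdot u_j/d)_{i,j}$.

\begin{lemma}\label{lem:pair}
Let $W$ have i.i.d.\ $\mathcal N(0,\sigma^2/d)$ entries. Let the pairs $u$ and $x$ be jointly independent of $W$, with $\Gram(u)\approx\Gamma$ and $\Gram(x)\approx\Lambda$. Then:
\begin{enumerate}
\item[(a)] $\frac1d\sum_{\beta=1}^d\psi\bigl((Wu_1)_\beta,(Wu_2)_\beta\bigr)\approx\EE_{z\sim\mathcal N(0,\sigma^2\Gamma)}\,\psi(z)$ for every smooth $\psi$ with polynomially bounded derivatives.
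\item[(b)] $\Gram(\tilde\alpha x+\alpha Wu)\approx\tilde\alpha^2\Lambda+\alpha^2\sigma^2\Gamma$.
\item[(c)] If $\tilde\alpha\ne0$ and $d/|x_1|^2=O_*(1)$, then $d/|\tilde\alpha x_1+\alpha Wu_1|^2=O_*(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $u$ and $x$.

(a) The $d$ summands are i.i.d.\ with mean $\Psi(\Gram(u))$, where $\Psi(\Gamma)=\EE_{z\sim\mathcal N(0,\sigma^2\Gamma)}\psi(z)$. For $r\ge2$, an average of $d$ i.i.d.\ centered variables has $L^r$ norm at most $K_rd^{-1/2}$ times that of one summand (the Marcinkiewicz--Zygmund inequality). So the average is $\Psi(\Gram(u))$ plus a centered $O_*(d^{-1/2})$ term. By \eqref{eq:price}, the second derivatives of $\Psi$ grow at most polynomially, and the Taylor rule applies.

(b) Expand, and use (a) for $\Gram(Wu)$. Each cross term $x_i\cdot Wu_j/d$ is a centered Gaussian with variance $\sigma^2\Gram(x)_{ii}\Gram(u)_{jj}/d$.

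(c) Suppose $Wu_1\neq0$, since otherwise there is nothing to prove. Let $\theta$ be the angle between $x_1$ and the isotropic vector $Wu_1$. Then $|\tilde\alpha x_1+\alpha Wu_1|\ge|\tilde\alpha x_1|\sin\theta$. Since $\sin^2\theta\sim\operatorname{Beta}(\frac{d-1}2,\frac12)$, for integer $r$ we have $\EE\sin^{-2r}\theta=\prod_{j=1}^r\frac{d-2j}{d-1-2j}\to1$.
\end{proof}

In the inductions below, part (c) keeps $d/|X_i|^2=O_*(1)$ after every block. The Taylor rule therefore applies to every normalization.

\subsection{Geometry After Attention}

Put $\hat C_{kl}=Y_k\cdot Y_l/d$ and $U_i=\sum_kA_{ik}Y_k$. Since the rows of $A$ sum to one,
\begin{equation}\label{eq:rows}
\frac{U_i\cdot U_j}{d}=c+\sum_{k,l}A_{ik}A_{jl}\,(\hat C_{kl}-c).
\end{equation}

For an exact simplex, the right side is $c+(1-c)\sum_kA_{ik}A_{jk}$, and
\[
\sum_kA_{ik}A_{jk}=\frac{\sum_ke^{S_{ik}+S_{jk}}}{\sum_{k,l}e^{S_{ik}+S_{jl}}}.
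\]
The two assumptions of Cowsik et al.\ say that this ratio may be replaced by the ratio of expectations, and that the scores are jointly Gaussian with $\operatorname{Cov}(S_{ik},S_{jl})=\sigma_A^2\hat C_{ij}\hat C_{kl}$. A term with $k\ne l$ then has mean $e^{-\sigma_A^2\hat C_{ij}(1-c)}$ times that of a term with $k=l$. So the ratio is $w_{\hat C_{ij}}$. Averaging over $V$, with $\EE V=0$ and $\EE V^\top V=I$, gives $F_{\Att}$. This is the first claim of (i).

Now drop both assumptions, and suppose $C$ is within $O_*(\eta)$ of type $(q,p)$. By the inequality of arithmetic and harmonic means,
\[
A_{ik}\le\frac1{n^2}\sum_le^{S_{ik}-S_{il}}.
\]
Given $Y$, the difference $S_{ik}-S_{il}$ has the law of $s\,\xi\cdot\xi'/\sqrt d$, where $0\le s\le2\sigma_A$ and $\xi,\xi'$ are independent standard Gaussian vectors. For large $d$, the moment $\EE e^{rs\,\xi\cdot\xi'/\sqrt d}=(1-r^2s^2/d)^{-d/2}$ is bounded. Hence $A_{ik}=O_*(1/n)$.

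By H\"older's inequality, the $n$ diagonal terms in \eqref{eq:rows} are each $O_*(n^{-2})$. The other terms are each $O_*(\eta n^{-2})$, because $\hat C_{kl}\approx c$ for $k\neq l$. Thus $U_i\cdot U_j/d\approx c$ for all $i,j$. Lemma~\ref{lem:pair}(b) with $W=V$ shows that the block outputs type $(aq+\alpha_A^2c,\ ap+\alpha_A^2c)$, up to $O_*(\eta)$.

\subsection{Geometry After the MLP}

Two normalized tokens now have Gram matrix $\approx\left(\begin{smallmatrix}1&\bar c\\\bar c&1\end{smallmatrix}\right)$. Apply Lemma~\ref{lem:pair}(a) to each hidden layer with $\psi=\phi(z_i)\phi(z_j)$, and apply (b) to $W^\ell$. The block outputs type $F_{\MLP}(\bar q,\bar p)$, up to $O_*(\eta)$. Induction over the layers proves (i) for $F_\infty$. Finally, $w_\rho\le e^{\sigma_A^2}/n$ and $F_\infty$ is locally Lipschitz on the cone, so $F^L(q_0,p_0)-F_\infty^L(q_0,p_0)=O(1/n)$. This completes (i).

\subsection{The Collapsed Fixed Point}

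Use the coordinates $(q,\delta)$. On the invariant line $\delta=0$ the map is affine in $q$ with slope $ab$, which gives $q_*$ and $\bar q_*$. Near this line,
\begin{align*}
\bar\delta&=a\delta+\alpha_A^2(1-c)(w_1-w_c)=a\delta+O(\delta^2),\\
\delta'&=b\bar\delta+\alpha_M^2\bigl(m-\kappa(1-\bar\delta/\bar q)\bigr)=\tau(q)\,\delta+O(\delta^2).
\end{align*}
The linearization is therefore triangular, with diagonal entries $ab$ and $\tau_*\ge ab$. If $\tau_*<1$, both lie in $(0,1)$. If $\tau_*>1$, a positive $\delta$ grows geometrically for as long as the orbit stays near the fixed point. This proves (ii).

Cowsik et al.\ also describe where orbits go, and how fast they move at criticality. For the long-sequence map, Appendix~\ref{app:global} proves that description.

\begin{proposition}\label{prop:global}
Let $\phi=\tanh$ and $ab<1$, and iterate $F_\infty$ from a point with $0<p_0<q_0$.
\begin{enumerate}
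\item[(i)] If $\lambda_a<0$, the orbit converges to $(q_*,q_*)$ and $\delta_{t+1}/\delta_t\to\tau_*$. This includes the case without MLP, $\alpha_M=0$.
\item[(ii)] If $\lambda_a=0$, it converges to $(q_*,q_*)$ and $\delta_t\sim1/(\gamma t)$ for some $\gamma>0$.
\item[(iii)] If $\lambda_a>0$, it converges to a simplex with $p<q$ that does not depend on the starting point.
\end{enumerate}
\end{proposition}

For the finite-$n$ map $F$, we claim only the local statement of Theorem~\ref{thm:main}(ii).

\subsection{Gradients}

Equal tokens remain equal, so in every layer $A_{ik}=1/n$ and all $Y_k$ equal one vector $y$. Let a dot denote the first-order response to a perturbation of the input. The rows of $\dot A$ sum to zero, so
\[
\dot U_i=\sum_kA_{ik}\dot Y_k+\Bigl(\sum_k\dot A_{ik}\Bigr)y=\frac1n\sum_k\dot Y_k .
\]
Consider a perturbation $\dot X_i=s_iv$ with $s\in\RR^n$ and $v\in\RR^d$. Every tokenwise operation acts on $v$ alone. The average above preserves the perturbation if $s$ is constant, and annihilates it if $\sum_is_i=0$. With $\Pi$ the projection onto constant vectors in $\RR^n$, it follows that for every draw of the weights
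\begin{equation}\label{eq:split}
J=\Pi\otimes J_\parallel+(I-\Pi)\otimes J_\perp,\qquad |J|^2=|J_\parallel|^2+(n-1)|J_\perp|^2 .
\end{equation}
Here $J_\parallel$ is the Jacobian of the one-token network. The matrix $J_\perp$ is the same product with the derivative of each attention branch set to zero. Neither depends on $n$.

Take $\eta=d^{-1/2}$ and $\varepsilon=d^{-1}$. Start from an independent standard Gaussian vector $v$, so that $\EE|J_\parallel v|^2=\EE|J_\parallel|^2$, and likewise for $J_\perp$. Follow the token $x$ together with its perturbation $\dot x$. Initially $\Gram(x,\dot x)\approx\diag(q_0,1)$. Each operation keeps the limiting Gram matrix diagonal, as follows.
\begin{itemize}
\item \emph{Normalization} sends $\diag(q,\chi)$ to $\diag(1,\chi/q)$. Indeed, $\dot y$ is $\sqrt d/|x|$ times the component of $\dot x$ orthogonal to $x$, and the Taylor rule applies.
\item \emph{The attention block} sends $\diag(q,\chi)$ to $\diag(\bar q,(a+\alpha_A^2/q)\chi)$ for $J_\parallel$, and to $\diag(\bar q,a\chi)$ for $J_\perp$. This is Lemma~\ref{lem:pair}(b) with $u=(y,\dot y)$ and $u=(y,0)$ respectively.
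\item \emph{A hidden layer} with weight variance $\sigma^2/d$ sends the preactivations $(z,\dot z)$ to $(\phi(z),\phi'(z)\dot z)$. The two limiting Gaussians in Lemma~\ref{lem:pair}(a) are independent, so the limit stays diagonal and $\chi$ is multiplied by $\sigma^2\EE\phi'(z)^2$. By \eqref{eq:mf} and Lemma~\ref{lem:pair}(b), the whole MLP block sends $\diag(\bar q,\chi)$ to $\diag\bigl(q',(b+\alpha_M^2f/\bar q)\chi\bigr)$.
\end{itemize}
Layer $t$ thus multiplies $\chi$ by $\mu(q_t)$ for $J_\parallel$ and by $\tau(q_t)$ for $J_\perp$. Hence
\[
\frac{\EE|J_\parallel|^2}{d}=\prod_t\mu(q_t)+O(d^{-1}),\qquad \frac{\EE|J_\perp|^2}{d}=\prod_t\tau(q_t)+O(d^{-1}),
\]
and \eqref{eq:split} gives \eqref{eq:grad}. If $ab<1$, then $q_t\to q_*$. Since $\mu\ge\tau$, the first product sets the growth rate. This proves (iii) and completes Theorem~\ref{thm:main}.\hfill$\square$

\section{Comparison with the original formulas}\label{sec:compare}

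The forward map and the definition of $\lambda_a$ are exactly those of \citet{cowsik}. For the gradient at $q_0=q_*$, their Section~3.4 gives, in their notation, $B^\top(xI+y\mathcal A+z\mathcal B)^LB$. By their multiplication table, $\mathcal A/d$ and $\mathcal B/(dn^2)$ are nested projections. Their expression therefore equals
\[
d\bigl[(x+dy+dn^2z)^L+(n-1)(x+dy)^L\bigr].
\]
Inserting their coefficients gives the leading term of \eqref{eq:grad}, apart from two slips in the March 2024 version.

First, they divide by $q_*$ in both blocks. The normalization before the MLP sees the norm after attention, so the divisor there should be $\bar q_*$, as in \eqref{eq:rates}. Second, their $f$ for $\ell=2$ has the prefactor $\sigma_w^4$, which is correct when $\sigma_2=1$. With three matrices of variance $\sigma_w^2/d$, equation \eqref{eq:mf} gives $\sigma_w^6$.

\section{Two exponents locate the phase boundaries}\label{sec:phases}

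Substituting the fixed point into \eqref{eq:rates} gives
\[
\tau_*-1=\frac{a\alpha_M^2(f-m)-\alpha_A^2}{\bar q_*},\qquad \mu_*-1=\frac{\alpha_M^2(f-m)}{q_*}.
\]
The forward dynamics is chaotic exactly when $a\alpha_M^2(f-m)>\alpha_A^2$. Gradients explode exactly when $\alpha_M^2(f-m)>0$. The two boundaries are thus distinct whenever attention is present, as Cowsik et al.\ found.

They list four possible combinations of signs. Since $\mu_*\ge\tau_*$, chaos with vanishing gradients does not occur, in agreement with the ordering of \citet{scardala}. Moreover, bias-free $\tanh$ layers have $f>m$ (Appendix~\ref{app:global}), so $\lambda_g>0$ whenever $\alpha_M\ne0$. At finite depth, however, \eqref{eq:grad} gives the rate
\[
\frac1L\log\frac{\mu_*^L+(n-1)\tau_*^L}{n}\ \in\ [\log\tau_*,\log\mu_*].
\]
This is close to $\log\tau_*$ when $n\gg(\mu_*/\tau_*)^L$, so it can be negative in the ordered phase.

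\medskip\noindent\textbf{Conclusion:} The update map and both exponents follow from the row sums of attention and one lemma about two vectors. Our estimates hold at fixed depth. They do not cover depth growing with $d$, and they make no claim about training.

\appendix

\section{Global Dynamics of the Update Map}\label{app:global}

We prove Proposition~\ref{prop:global}. In the coordinates $(p,\delta)$, the two halves of $F_\infty$ are
\begin{equation}\label{eq:halves}
(p,\delta)\mapsto(ap+\alpha_A^2c,\ a\delta),\qquad
(p,\delta)\mapsto\bigl(bp+\alpha_M^2\kappa(c),\ b\delta+\alpha_M^2(m-\kappa(c))\bigr),
\end{equation}
where $c=p/(p+\delta)$ is evaluated at the input of each half.

If $\alpha_M=0$, then $\delta_t=(ab)^t\delta_0$ and $c_t$ is nondecreasing. So $p_{t+1}\ge b\alpha_A^2c_0>0$, which gives $c_t\to1$ and then $q_t\to q_*$. From now on let $\alpha_M\ne0$.

\subsection{The tanh kernel}

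Define $g(c)=(m-\kappa(c))/(1-c)$, $h(c)=\kappa(c)/c$ and $G=g/h$, extended continuously to $[0,1]$. We show that $\kappa$ is increasing and convex with $\kappa(0)=0$, and that $G'>0$ on $[0,1]$.

The logistic distribution is a scale mixture of centered normal distributions \citep{andrews}. Thus $\tanh x=\EE\operatorname{sgn}(x+\zeta\xi)$, with $\xi$ standard normal and $\zeta>0$ independent of it. Centered Gaussians with correlation $\rho$ satisfy $\EE[\operatorname{sgn}z_1\operatorname{sgn}z_2]=\frac2\pi\arcsin\rho$. So for inputs of variance $v$ and correlation $c$, one $\tanh$ layer has the kernel
\[
\omega(c)=\frac2\pi\,\EE\arcsin(\rho c),\qquad \rho=\frac{v}{\sqrt{(v+\zeta_1^2)(v+\zeta_2^2)}}\in(0,1),
\]
where $\zeta_1,\zeta_2$ are independent copies of $\zeta$. Also $\arcsin x=\EE[x/(1-xu\cos\theta)]$ for independent uniform $u\in[0,1]$ and $\theta\in[0,\pi]$. Therefore
\[
\omega(c)=\int\frac{c}{1-yc}\,\nu(dy)
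\]
for a finite symmetric measure $\nu$ on $(-1,1)$ that is not a point mass. By symmetry, $\omega$ has nonnegative Taylor coefficients. The function $\kappa/m$ is a composition of $\ell$ maps $\omega/\omega(1)$, so $\kappa$ is increasing and convex with $\kappa(0)=0$. In particular, $g$ is nondecreasing and $G\ge1$.

One layer multiplies $(1-c)/c$ by
\[
\frac{c\,(\omega(1)-\omega(c))}{(1-c)\,\omega(c)}=\EE_{\nu_c}\frac1{1-y},
\]
where $\nu_c$ is the probability measure proportional to $\nu(dy)/(1-yc)$. The $c$-derivative of this factor is the covariance of $1/(1-y)$ and $y/(1-yc)$ under $\nu_c$. Both functions increase strictly in $y$, so the covariance is positive. The integrals converge at $c=1$ because $\omega''(1)<\infty$.

Now $G$ is the product of these factors along the $\ell$ layers, so $G'>0$. Since $G(1)=f/m$ and $h'(1)=f-m$, we conclude that
\begin{equation}\label{eq:curv}
f>m,\qquad m\,g'(1)>f(f-m).
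\end{equation}

\subsection{Every orbit converges}

We use the standard argument for planar competitive maps \citep{mottoni}. Consider the difference $(\Delta p,\Delta\delta)$ of two points. If $\Delta p\ge0\ge\Delta\delta$, then $\Delta c\ge0$, and both maps in \eqref{eq:halves} preserve this sign pattern. The same holds for the opposite pattern. If both differences are positive, at least one stays positive after either map: $\Delta p$ if $\Delta c\ge0$, and $\Delta\delta$ otherwise. Likewise, if both are negative, at least one stays negative.

Applied to consecutive iterates, this shows that $p_t$ and $\delta_t$ are eventually monotone. We also have $\alpha_M^2m\le q_{t+1}\le ab\,q_t+b\alpha_A^2+\alpha_M^2m$. So the orbit converges to a fixed point.

\subsection{The limit}

By \eqref{eq:halves}, $p$ and $\delta$ stay positive, and
\begin{equation}\label{eq:ratios}
\frac{\delta'}{\delta}=a\Bigl(b+\frac{\alpha_M^2g(\bar c)}{\bar q}\Bigr),\qquad
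\frac{p'}{p}=\Bigl(a+\frac{\alpha_A^2}{q}\Bigr)\Bigl(b+\frac{\alpha_M^2h(\bar c)}{\bar q}\Bigr).
\end{equation}
If the limit is collapsed, the first ratio tends to $\tau_*$. This is impossible when $\tau_*>1$.

If the limit is not collapsed, the first ratio tends to $1$. At the limit we then have $\bar q=s(\bar c):=a\alpha_M^2g(\bar c)/(1-ab)$ and $q=bs(\bar c)+\alpha_M^2m$. The second ratio tends to
\[
R(\bar c)=\Bigl(a+\frac{\alpha_A^2}{bs(\bar c)+\alpha_M^2m}\Bigr)\Bigl(b+\frac{1-ab}{aG(\bar c)}\Bigr),
\]
and $R$ is strictly decreasing on $[0,1]$. Either $0<\bar c<1$ and $R(\bar c)=1$, or $p_t\to0$, in which case $\bar c=0$ and $R(0)\le1$. At most one value of $\bar c$ meets one of these conditions, and it determines the limit. No value does if $R(1)\ge1$. Substitution gives
\[
R(1)=ab+(1-ab)\frac{\bar q_*}{s(1)},\qquad \tau_*=ab+(1-ab)\frac{s(1)}{\bar q_*},
\]
so $R(1)\ge1$ exactly when $\tau_*\le1$. This proves (i), (iii) and the convergence in (ii).

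\subsection{The critical rate}

Let $\tau_*=1$, so that $\alpha_A^2=a\alpha_M^2(f-m)$ and $\delta_{t+1}/\delta_t\to1$. The deviation $e_t=\bar q_t-\bar q_*$ satisfies $e_{t+1}=ab\,e_t-\alpha_A^2\delta_{t+1}/q_{t+1}$. Dividing by $\delta_{t+1}$ and using $ab<1$ gives
\[
\frac{e_t}{\delta_t}\to-\frac{\alpha_A^2}{(1-ab)q_*}.
\]
Expand the first ratio in \eqref{eq:ratios}, using $1-\bar c_t=a\delta_t/\bar q_t$:
\[
\frac{\delta_{t+1}}{\delta_t}=1-\gamma\delta_t+o(\delta_t),\qquad
\gamma=\frac{a\alpha_M^2}{\bar q_*^2}\Bigl(ag'(1)-\frac{f\alpha_A^2}{(1-ab)q_*}\Bigr).
\]
Since $(1-ab)q_*\ge\alpha_M^2m$, the subtracted term is at most $af(f-m)/m$. So $\gamma>0$ by \eqref{eq:curv}. Hence $1/\delta_{t+1}-1/\delta_t\to\gamma$, and $\delta_t\sim1/(\gamma t)$.\hfill$\square$

\end{document}
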